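\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\true}{\mathsf{t}}
\newcommand{\false}{\mathsf{f}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Recognizing the covering property\\ of the lifting region is coNP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Paat gave three operations that preserve the covering property of the lifting region. We prove a lower bound on all extensions of this approach. When the dimension $n$ is part of the input, it is coNP-hard to decide whether a maximal lattice-free simplex has the covering property. It is even hard to distinguish a unique minimal lifting from two minimal liftings that give one column coefficients within $2^{-n/2}$ of $0$ and of $1$. So, unless NP${}={}$coNP, no list of operations with polynomial-size, efficiently checkable derivations generates all simplices with the property. The proof also shows that it is \#P-hard to compute the volume of the lifting region modulo the lattice, and coNP-hard to decide whether a numerical semigroup is symmetric. In contrast, the three operations together with cylinders attain every number of facets from $2$ to $2^n$, which answers a question of Basu and Paat.
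\end{abstract}

\section{Introduction}

\paragraph{Liftings of cut-generating functions.}
Let $S=b+\Lambda$, where $\Lambda$ is a lattice in $\R^n$ and $b\notin\Lambda$. A convex set is \emph{$S$-free} if its interior misses $S$. A maximal $S$-free set with the origin in its interior is a polyhedron, and it defines a function $\psi$:
\begin{equation}\label{eq:B}
B=\{r\in\R^n: a_i\cdot r\le 1\ \ \forall i\in I\},\qquad \psi(r)=\max_{i\in I}a_i\cdot r .
\end{equation}
A function $\pi:\R^n\to\R$ is a \emph{lifting} of $\psi$ if
\begin{equation}\label{eq:valid}
\sum_i s_ir_i+\sum_j y_jp_j\in S\quad\Longrightarrow\quad \sum_i\psi(r_i)s_i+\sum_j\pi(p_j)y_j\ge1
\end{equation}
for all finite families $r_i,p_j\in\R^n$, $s_i\in\R_+$ and $y_j\in\Z_+$. Thus $\psi$ and $\pi$ supply the coefficients of the continuous and the integer variables in a cutting plane. For a given $\psi$, the strongest cuts come from the pointwise \emph{minimal} liftings.

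\paragraph{The covering property.}
The \emph{lifting region} $R(S,B)$ of Dey and Wolsey~\cite{DW} is the set on which all minimal liftings agree with $\psi$. One says that $B$ has the \emph{covering property} if $R(S,B)+\Lambda=\R^n$. By~\cite{BCCCZ}, this holds exactly when $\psi$ has a unique minimal lifting. That lifting is then
\[
\psi^*(r)=\min_{z\in\Lambda}\psi(r+z).
\]

Which sets have the property? Basu, Cornu\'ejols and K\"oppe~\cite{BCK} answered this for simplices with exactly one lattice point in the relative interior of each facet. Averkov and Basu~\cite{AB}, and in greater generality Basu and Paat~\cite{BP}, showed that affine maps, coproducts and limits preserve the property. One can therefore establish it for a complicated set by deriving that set from simple ones. Some polytopes with the property are not generated by the coproduct construction~\cite{AB}. This leaves open whether a longer list of operations and base sets could give short derivations for all of them.

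\paragraph{Statement of Results.}
We show that this is impossible unless NP${}={}$coNP, already for simplices. In all hardness statements the dimension, or the number of generators, is part of the input.

\begin{enumerate}
\item It is coNP-hard to decide whether a simplex $\{z\in\R^n:Uz\le v\}$ has the covering property. This holds when the simplex is promised to be maximal lattice-free and all entries of $U,v$ are integers in $[-n,n]$. In our instances either the minimal lifting is unique, or two minimal liftings differ by at least $1-2^{1-n/2}$ at some point. No two minimal liftings can differ by more than $1$. See Theorem~\ref{thm:main} and Remark~\ref{rem:sharp}.

\item The invariance proofs in~\cite{BCK,AB} use the volume of the lifting region modulo the lattice. Computing this volume is \#P-hard for the same simplices (Corollary~\ref{cor:hard}).

\item It is coNP-hard to decide whether a numerical semigroup, given by generators in binary, is symmetric, even if its Frobenius number is supplied (Theorem~\ref{thm:semigroup}). By Kunz's theorem~\cite{Kunz}, the same holds for deciding whether a monomial curve is Gorenstein.

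\item Unless NP${}={}$coNP, no system of efficiently checkable certificates has short certificates for all simplices with the covering property (Corollary~\ref{cor:cert}). The rational simplices derived from intervals by the operations of~\cite{BP} do have short certificates, however many limits are taken (Proposition~\ref{prop:short}). Together with cylinders, these operations attain every number of facets between $2$ and $2^n$ (Proposition~\ref{prop:facets}). This answers Question~6.1 of~\cite{BP}.
\end{enumerate}

We know of no earlier hardness result for the problems in 1--3. The closest results concern the Frobenius number, which is a covering radius of a simplex up to an additive term~\cite{K92}. Computing it is NP-hard~\cite{RA}, and Matsubara~\cite{M} shows that its decision version is $\Sigma_2^p$-complete; see also~\cite{M2} on counting gaps. These results concern how far a simplex can be dilated and still have a lattice-free translate. In our instances that dilation is known, and $\psi^*$ can be evaluated in polynomial time. The difficulty lies in deciding whether $\psi^*$ is minimal.

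The passage from semigroups to lattice-free simplices is due to Kannan~\cite{K92} and to Scarf and Shallcross~\cite{SS}. Section~\ref{s:simplex} extends it to lifting regions and liftings. Section~\ref{s:semigroup} encodes a formula as a duality problem in a partially ordered set. Such problems take quasi-polynomial time on Boolean lattices~\cite{FK}, but Babin and Kuznetsov~\cite{BK} showed that they are coNP-hard on lattices given by their irreducible elements. Our task is to build a hard duality problem inside a semigroup with polynomially many generators. We use two familiar devices for this. Lemma~\ref{lem:sum} is a form of gluing of semigroups~\cite{D}, and~\eqref{eq:L} adapts the reduction of duality to self-duality by two extra variables~\cite{BI}.

\section{Preliminaries}

We write $\one$ for the all-ones vector. Floors of vectors and inequalities between vectors, strict or not, are taken in every coordinate. For a formula $\Phi$ in conjunctive normal form (CNF), $\#\Phi$ is its number of satisfying assignments.

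\paragraph{The lifting region.}
We use the following known facts.
\begin{itemize}
\item An $S$-free polyhedron~\eqref{eq:B} is maximal if and only if each facet has a point of $S$ in its relative interior~\cite[Proposition~2.6]{BP}.
\item For every lifting $\pi$ there is a minimal lifting $\pi'\le\pi$~\cite[Proposition~A.2]{BP}.
\item $R(S,B)$ is the union, over $s\in B\cap S$, of the spindles
\[
R(s)=\{r:\ \psi(r)=a_k\cdot r,\ \ \psi(s-r)=a_k\cdot(s-r)\},
\]
where $k$ is an index with $a_k\cdot s=1$; see~\cite{BCCCZ} and~\cite[Section~2]{BP}.
\end{itemize}

\begin{lemma}\label{lem:region}
Let $B$ be a maximal $S$-free polytope as in~\eqref{eq:B}. Then $r\in R(S,B)+\Lambda$ if and only if $\psi^*(r)+\psi^*(b-r)\le1$.
\end{lemma}

\begin{proof}
The inequality says that $\psi(r')+\psi(s-r')\le1$ for some $r'\in r+\Lambda$ and $s\in S$. This holds if $r'\in R(s)$. Conversely, it implies $\psi(s)\le 1$, so $s\in B\cap S$ and $a_k\cdot s=1$ for some $k$. Since $a_k\cdot r'+a_k\cdot(s-r')=1$, both equations defining $R(s)$ hold at $r'$.
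\end{proof}

\paragraph{Numerical semigroups.}
A \emph{numerical semigroup} is a set $H\subseteq\Z_+$ that contains $0$, is closed under addition and has finite complement in $\Z_+$. Its \emph{Frobenius number} $F$ is the largest integer outside $H$. No integer $h$ has both $h\in H$ and $F-h\in H$. Put
\[
D(H)=\{h\in\Z:\ h\notin H,\ \ F-h\notin H\}.
\]
Every $h\in D(H)$ satisfies $0<h<F$. The semigroup is \emph{symmetric} if $D(H)=\emptyset$.

\section{The lifting region of the simplex of a semigroup}\label{s:simplex}

Let $c\in\Z^{n+1}$ have positive entries that generate a numerical semigroup $H$ with Frobenius number $F\ge1$. Redundant generators are allowed. Set
\[
C=c\cdot\one,\qquad \sigma=1+F/C .
\]
Let the columns of $U\in\Z^{(n+1)\times n}$ be a basis of the lattice $\{y\in\Z^{n+1}:c\cdot y=0\}$, and let $v\in\Z^{n+1}$ satisfy $c\cdot v=F+C$. Since $c\cdot(\sigma\one-v)=0$, there is a unique $b\in\Q^n$ with $Ub=\sigma\one-v$. Define
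\begin{equation}\label{eq:simplex}
S=b+\Z^n,\qquad B=\{r\in\R^n:Ur\le\sigma\one\}=b+\{z\in\R^n:Uz\le v\}.
\end{equation}
The \emph{uncovered volume} of $B$ is the volume of $[0,1)^n\setminus(R(S,B)+\Z^n)$.

\begin{theorem}\label{thm:simplex}
The set $B$ is a maximal $S$-free simplex with the origin in its interior. Moreover:
\begin{itemize}
\item[(i)] $B$ has the covering property if and only if $H$ is symmetric.
\item[(ii)] If no two distinct elements of $D(H)$ differ by an element of $H$, then the uncovered volume is $(n+1)|D(H)|/C$.
\item[(iii)] Let $h\in D(H)$. Suppose that there are numerical semigroups $H_1\supseteq H\cup\{h\}$ and $H_2\supseteq H\cup\{F-h\}$, neither containing $F$. Then there are $p\in\Q^n$ and minimal liftings $\pi_1,\pi_2$ with $\pi_1(p)\le F/C$ and $\pi_2(p)\ge1-F/C$.
\end{itemize}
\end{theorem}

For $r\in\R^n$ and $t\in\R$, let
\[
x(r,t)=t\sigma\one-Ur,\qquad \omega(r,t)=c\cdot\lfloor x(r,t)\rfloor .
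\]
The map $x$ is a linear bijection of $\R^{n+1}$, and $c\cdot x(r,t)=t\sigma C$. The entries of $c$ are coprime, so $\omega$ takes every integer value. For fixed $r$, the function $\omega(r,\cdot)$ is a right-continuous step function that increases from $-\infty$ to $\infty$. Its jumps are nonzero elements of $H$.

\begin{lemma}\label{lem:omega}
For all $r$ and $t$,
\[
\psi^*(r)\le t\iff\omega(r,t)\in H,\qquad\qquad \psi^*(b-r)<1-t\iff F-\omega(r,t)\in H .
\]
\end{lemma}

\begin{proof}
A vector $y\in\Z^{n+1}$ has $c\cdot y\in H$ if and only if $y\ge Uz$ for some $z\in\Z^n$. For $z\in\Z^n$, the inequality $\psi(r+z)\le t$ means $Uz\le x(r,t)$, that is, $Uz\le\lfloor x(r,t)\rfloor$. This gives the first equivalence. Likewise, $\psi(b-r+z)<1-t$ means $Uz<v-x(r,t)$, that is, $Uz\le v-\one-\lfloor x(r,t)\rfloor$. This gives the second, since $c\cdot(v-\one)=F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simplex}]
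The matrix $U$ has rank $n$, and $c^TU=0$ with $c>0$. Hence $B$ is a simplex, and the origin is interior because $\sigma>0$. The slack vector of $b+z\in S$ is $v-Uz$, which ranges over all $y\in\Z^{n+1}$ with $c\cdot y=F+C$. No such $y$ satisfies $y\ge\one$, since $F\notin H$. So $B$ is $S$-free, and in particular $b\notin\Z^n$. For each $i$, write $F+c_i=c\cdot y'$ with $y'\in\Z_+^{n+1}$. Then $y'_i=0$, again since $F\notin H$. The slack vector $y'+\one-e_i$ vanishes in coordinate $i$ and is positive elsewhere. So $B$ is maximal.

By Lemma~\ref{lem:omega}, $\omega(r,t)\in D(H)$ if and only if $1-\psi^*(b-r)\le t<\psi^*(r)$. Lemma~\ref{lem:region} now gives
\begin{equation}\label{eq:uncovered}
r\notin R(S,B)+\Z^n\iff\omega(r,t)\in D(H)\text{ for some }t .
\end{equation}

(i) This follows from~\eqref{eq:uncovered}, because $\omega$ takes every integer value.

(ii) For $y\in\Z^{n+1}$, let $E_y$ be the set of $r$ for which the line $x(r,\R)$ meets the cube $y+[0,1)^{n+1}$. By~\eqref{eq:uncovered}, the uncovered set is the union of the $E_y$ with $c\cdot y\in D(H)$. This union is disjoint, because the values of $\omega$ in two different cubes along one line differ by a nonzero element of $H$. Also $E_{y-Uz}=E_y+z$, so these sets form $|D(H)|$ orbits under $\Z^n$.

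It remains to show that $E_y$ has volume $(n+1)/C$. For almost every $r\in E_y$, the line enters the cube through exactly one of the $n+1$ facets containing $y$. Sweeping such a facet along the vector $\sigma\one$ gives a prism of volume $\sigma$. The preimage of this prism under $x$ has a $t$-interval of length one over each $r$ whose line meets the facet. Finally, the determinant of $x$ has absolute value $\sigma C$. Indeed, if $y_0\in\Z^{n+1}$ has $c\cdot y_0=1$, then $[y_0\ U]$ is unimodular and $\one-Cy_0$ lies in the column space of $U$. Hence each facet contributes $1/C$.

(iii) Let $H'\supseteq H$ be a numerical semigroup with $F\notin H'$, and define
\[
\pi_{H'}(r)=\min\{t:\omega(r,t)\in H'\}.
\]
We check that $\pi=\pi_{H'}$ is a lifting. Let $s=\sum_is_ir_i+\sum_jy_jp_j\in S$ be as in~\eqref{eq:valid}, and put $\tau=\sum_i\psi(r_i)s_i+\sum_j\pi(p_j)y_j$. Since $x$ is linear and $x(r_i,\psi(r_i))\ge0$,
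\[
\lfloor x(s,\tau)\rfloor\ \ge\ \sum_jy_j\lfloor x(p_j,\pi(p_j))\rfloor .
\]
Thus $\omega(s,\tau)\in H'+H=H'$. If $\tau<1$, then $\psi^*(b-s)=0<1-\tau$, so $F-\omega(s,\tau)\in H$ by Lemma~\ref{lem:omega}. This gives $F\in H'$, a contradiction.

Now choose $y\in\Z^{n+1}$ with $c\cdot y=h$, and solve $x(p,t)=y$. Then $p$ is rational and $t=h/(\sigma C)$. For $t'=(F-h)/(\sigma C)$ we get $x(b-p,t')=v-\one-y$. So $\omega(p,t)=h$ and $\omega(b-p,t')=F-h$, which gives
\[
\pi_{H_1}(p)\le t\le F/C,\qquad \pi_{H_2}(b-p)\le t'\le F/C .
\]
Take minimal liftings $\pi_1\le\pi_{H_1}$ and $\pi_2\le\pi_{H_2}$. The claim follows, since~\eqref{eq:valid} gives $\pi_2(p)+\pi_2(b-p)\ge1$.
\end{proof}

\section{Generation of semigroups from formulas}\label{s:semigroup}

\begin{theorem}\label{thm:semigroup}
Given a CNF formula $\Phi$, one can compute in polynomial time generators of a numerical semigroup $H$, and its Frobenius number $F\ge1$, such that:
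\begin{itemize}
\item[(i)] $|D(H)|=2\cdot\#\Phi$. In particular, $H$ is symmetric if and only if $\Phi$ is unsatisfiable.
\item[(ii)] No two distinct elements of $D(H)$ differ by an element of $H$.
\item[(iii)] For every $h\in D(H)$, the set $H\cup\{h\}$ is a numerical semigroup not containing $F$.
\item[(iv)] Given $\Phi$ and an integer $h$, one can decide in polynomial time whether $h\in H$.
\end{itemize}
\end{theorem}

We start from a symmetric semigroup in which the least elements of the residue classes carry a product order. We then lower some of these elements, and read off the failure of symmetry from that order.

\paragraph{Frames.}
A \emph{frame of order $q$} is a set $P\subseteq\frac1q\Z$ with exactly one element in each class modulo $\Z$, such that:
\begin{itemize}
\item[(F1)] $0\in P$, and all other elements of $P$ are at least $1$;
\item[(F2)] $w-P=P$, where $w=\max P$ is called the \emph{top} of $P$;
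\item[(F3)] for all $\alpha,\beta\in P$, we have $\alpha+\beta\in P+\{0,2,3,4,\dots\}$.
\end{itemize}
For $\alpha,\beta\in P$, write $\alpha\preceq\beta$ if $\beta-\alpha\in P$. This relation is transitive. Indeed, if $\alpha\preceq\beta\preceq\gamma$, then $\gamma-\alpha\in P+\Z_+$, and $\gamma-\alpha\in P+1+\Z_+$ would give $\gamma\in P+1+\Z_+$, which is false. So $\preceq$ is a partial order with least element $0$ and greatest element $w$. The map $\alpha\mapsto w-\alpha$ reverses it. The terms \emph{up-set}, \emph{down-set}, \emph{above} and \emph{below} refer to this order.

\begin{lemma}\label{lem:sum}
Let $P_0,\dots,P_m$ be frames of pairwise coprime orders $q_0,\dots,q_m$. Then $P=P_0+\dots+P_m$ is a frame of order $q=q_0\cdots q_m$. Each $\alpha\in P$ is uniquely a sum of components $\alpha_i\in P_i$, and $\alpha\preceq\beta$ if and only if $\alpha_i\preceq\beta_i$ for all $i$.
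\end{lemma}

\begin{proof}
By the Chinese remainder theorem, each class of $\frac1q\Z$ modulo $\Z$ contains the sum of exactly one tuple $(\alpha_0,\dots,\alpha_m)$. Conditions (F1)--(F3) pass to sums. For $\alpha,\gamma\in P$, condition (F3) shows that $\alpha+\gamma\in P$ if and only if $\alpha_i+\gamma_i\in P_i$ for every $i$. This gives the statement about the order.
\end{proof}

\begin{lemma}[Lowering Lemma]\label{lem:lower}
Let $P$ be a frame of order $q$ with top $w$. Let $L\subseteq P$ be a nonempty up-set with $L\cap(w-L)=\emptyset$. Then
\[
H_L=q\bigl((P+\Z_+)\cup(L-1)\bigr)
\]
is a numerical semigroup with Frobenius number $q(w-2)$, and
\[
D(H_L)=\{q(\alpha-1):\ \alpha\in P\setminus(L\cup(w-L))\}.
\]
Moreover, if $\alpha,\beta\in P$ and $q(\beta-\alpha)\in H_L$, then $\alpha\preceq\beta$.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator function of $L$. Every integer is uniquely of the form $q(\alpha+j)$ with $\alpha\in P$ and $j\in\Z$, and it lies in $H_L$ if and only if $j\ge-\chi(\alpha)$. We have $w\in L$ and $0\notin L$, so $H_L\subseteq\Z_+$ by (F1).

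For closure under addition, it suffices to show that $q(\alpha+\beta-\chi(\alpha)-\chi(\beta))\in H_L$ for $\alpha,\beta\in P$. If $\alpha+\beta\notin P$, this follows from (F3). Suppose that $\alpha+\beta\in P$. Then $w-\alpha-\beta\in P$, so $\beta\preceq w-\alpha$. If $\alpha$ and $\beta$ were both in $L$, then $\alpha$ and $w-\alpha$ would be too, which is excluded. If one of them is in $L$, then so is $\alpha+\beta$. Hence $\chi(\alpha)+\chi(\beta)\le\chi(\alpha+\beta)$, as required.

The largest integer outside $H_L$ in the class of $q\alpha$ is $q(\alpha-1-\chi(\alpha))$. This equals $q(w-2)$ for $\alpha=w$. For other $\alpha$ it is at most $q(w-2)$, because $w-\alpha\ge1$. So $F=q(w-2)$. Since $F-q(\alpha+j)=q((w-\alpha)-2-j)$, the integer $q(\alpha+j)$ lies in $D(H_L)$ if and only if
\[
\chi(w-\alpha)-2<j<-\chi(\alpha).
\]
This means that $j=-1$ and $\chi(\alpha)=\chi(w-\alpha)=0$.

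Finally, suppose $\beta-\alpha=\gamma+j$ with $\gamma\in P$ and an integer $j\ge-1$. Then $\alpha+\gamma=\beta-j$ with $-j\le1$, and (F3) forces $j=0$.
\end{proof}

\paragraph{A frame for one variable.}
We represent a variable by two incomparable elements. They have one common upper bound for each clause, and these bounds have no other nonzero lower bound in common.

\begin{lemma}\label{lem:gadget}
Let $k\ge1$ and $q\ge12k+2$. In time polynomial in $q$, one can construct a frame of order $q$ with elements $\true,\false,\beta_1,\dots,\beta_k$ such that:
\begin{itemize}
\item[(a)] $\{0,\true,\false\}$ is a down-set, and $\true,\false$ are incomparable;
\item[(b)] $\true\preceq\beta_j$ and $\false\preceq\beta_j$ for every $j$;
\item[(c)] each element outside $\{0,\true,\false\}$ is below $\beta_j$ for at most one $j$.
\end{itemize}
\end{lemma}

\begin{proof}
For integers $0\le\rho\le6k$, put
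\[
\delta(\rho)=\begin{cases}
0&\text{if }\rho=0,\\
4&\text{if }\rho\in\{1,2\},\text{ or if }\rho>3k\text{ and }3\nmid\rho,\\
6&\text{if }3\le\rho\le3k,\\
8&\text{if }\rho>3k\text{ and }3\mid\rho,
\end{cases}
\qquad\quad \delta(q-1-\rho)=12-\delta(\rho).
\]
Put $\delta(\rho)=6$ for the remaining $\rho\in\{0,\dots,q-1\}$. The frame consists of the numbers
\[
\langle\rho\rangle=\rho+\frac{\rho}{q}+\delta(\rho),\qquad 0\le\rho\le q-1 .
\]
Condition (F1) is clear, and (F2) holds because $\langle\rho\rangle+\langle q-1-\rho\rangle=\langle q-1\rangle$.

For (F3), let $1\le\rho,\rho'\le q-1$, and let $\rho''$ be the remainder of $\rho+\rho'$ modulo $q$. The integer $\Delta=\delta(\rho)+\delta(\rho')-\delta(\rho'')$ is even. If $\rho''=q-1$, then $\rho+\rho'=q-1$ and $\Delta=0$. Otherwise $\Delta\ge4+4-8=0$. The difference $\langle\rho\rangle+\langle\rho'\rangle-\langle\rho''\rangle$ equals $\Delta$ if $\rho+\rho'<q$, and $\Delta+q+1$ if not. This proves (F3). It also shows that
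\[
\langle\rho\rangle\preceq\langle\rho''\rangle\iff \rho\le\rho''\ \text{ and }\ \delta(\rho)+\delta(\rho''-\rho)=\delta(\rho'').
\]

Take $\true=\langle1\rangle$, $\false=\langle2\rangle$ and $\beta_j=\langle3k+3j\rangle$. The least positive value of $\delta$ is $4$, which gives (a). The elements strictly between $0$ and $\beta_j$ correspond to the ways of writing $3k+3j=\rho+\rho'$ with $\delta(\rho)=\delta(\rho')=4$. Two summands from $\{1,2\}$ are too small, and two summands greater than $3k$ are too large. So the elements below $\beta_j$ are exactly
\[
0,\quad\true,\quad\false,\quad\langle3k+3j-2\rangle,\quad\langle3k+3j-1\rangle,\quad\beta_j .
\]
This gives (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semigroup}]
Let $X_1,\dots,X_m$ be the variables of $\Phi$, where $m\ge1$. Add the clauses $X_i\vee\neg X_i$, which do not change $\#\Phi$, and let $K_1,\dots,K_k$ be the resulting clauses. Let $q_1,\dots,q_m$ be the first $m$ primes greater than $12k+1$. By Chebyshev's estimates, they are bounded by a polynomial in $k+m$. Let $P_i$ be the frame of order $q_i$ from Lemma~\ref{lem:gadget}. We use the names $\true,\false,\beta_j$ in each $P_i$.

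Let $P=P_1+\dots+P_m$, with top $w$. Let $Z\subseteq P$ be the down-set of elements whose components all lie in $\{0,\true,\false\}$. We read these elements as partial truth assignments, with $0$ meaning unassigned. For each clause define $\gamma^j\in P$ by
\[
\gamma^j_i=\begin{cases}
\beta_j&\text{if $K_j$ contains neither $X_i$ nor $\neg X_i$},\\
\false&\text{if $K_j$ contains $X_i$ but not $\neg X_i$},\\
\true&\text{if $K_j$ contains $\neg X_i$ but not $X_i$},\\
0&\text{if $K_j$ contains both}.
\end{cases}
\]
Let $P^-$ be the set of elements below some $\gamma^j$. Let $A$ be the set of elements of $P\setminus(Z\cup P^-)$ with at most two nonzero components. Let $P^+$ be the set of elements above some element of $A$. Note that $A$ can be listed in polynomial time.

\begin{claim}
The sets $P^+$ and $P^-$ are disjoint, and $M=P\setminus(P^+\cup P^-)$ is the set of satisfying assignments of $\Phi$.
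\end{claim}

The down-set $Z\cup P^-$ misses $A$, so it misses $P^+$. Conversely, let $\alpha\in P\setminus(Z\cup P^-)$, and choose $i$ with $\alpha_i\notin\{0,\true,\false\}$. By (a) and (c), we have $\alpha_i\preceq\gamma^j_i$ for at most one $j$. If there is such a $j$, use $\alpha\not\preceq\gamma^j$ to choose $i'$ with $\alpha_{i'}\not\preceq\gamma^j_{i'}$. Otherwise put $i'=i$. Setting all components other than $i,i'$ to zero gives an element of $A$ below $\alpha$. Hence $P^+=P\setminus(Z\cup P^-)$ and $M=Z\setminus P^-$.

By (a) and (b), a partial assignment is below $\gamma^j$ if and only if it makes no literal of $K_j$ true. So $M$ consists of the partial assignments that make a literal true in every clause. The added clauses force these assignments to be complete. This proves the claim.

\medskip
Now let $\xi=9/4$, $\eta=5/2$ and $P_0=\{0,\xi,\eta,\xi+\eta\}$. The sums of two elements that leave $P_0$ are
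\[
2\xi=\eta+2,\quad 2\eta=5,\quad 2\xi+\eta=7,\quad \xi+2\eta=\xi+5,\quad 2\xi+2\eta=\eta+7 .
\]
So $P_0$ is a frame of order $4$, in which $\xi$ and $\eta$ are incomparable. By Lemma~\ref{lem:sum}, $\hat P=P_0+P$ is a frame of order $q=4q_1\cdots q_m$ with top $\hat w=\xi+\eta+w$. The set
\begin{equation}\label{eq:L}
L=(\xi+P^+)\ \cup\ (\eta+w-P^-)\ \cup\ (\xi+\eta+P)
\end{equation}
is a nonempty up-set of $\hat P$, and
\[
\hat w-L=(\eta+w-P^+)\ \cup\ (\xi+P^-)\ \cup\ P .
\]
By the claim, $L$ and $\hat w-L$ are disjoint, and the remaining elements of $\hat P$ form the set
\[
\hat M=(\xi+M)\cup(\eta+w-M).
\]
This is an antichain, because distinct complete assignments are incomparable, and so are $\xi$ and $\eta$.

Let $H=H_L$, formed in $\hat P$. By Lemma~\ref{lem:lower}, $F=q(\hat w-2)\ge1$ and $D(H)=q(\hat M-1)$. The semigroup is generated by $q$ times the following numbers:
\begin{itemize}
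\item $1$ and the nonzero elements of $P_0,\dots,P_m$;
\item $\xi+\alpha-1$ for $\alpha\in A$;
\item $\eta+w-\gamma^j-1$ for $j=1,\dots,k$;
\item $\xi+\eta-1$.
\end{itemize}
Indeed, the first group generates $\hat P+\Z_+$, and every element of $L-1$ is a number from one of the other groups plus an element of $\hat P$. This list and $F$ can be computed in polynomial time.

Part (i) holds because $|\hat M|=2|M|$. Part (ii) follows from the last assertion of Lemma~\ref{lem:lower}, since $\hat M$ is an antichain.

For (iii), let $\alpha\in\hat M$. An element strictly above $\alpha$ lies neither in the antichain $\hat M$ nor in the down-set $\hat w-L$. So $L\cup\{\alpha\}$ is an up-set. Since $\hat w-\alpha\in\hat M\setminus\{\alpha\}$, Lemma~\ref{lem:lower} applies to it. It shows that $H\cup\{q(\alpha-1)\}$ is a numerical semigroup with Frobenius number $F$.

For (iv), use the Chinese remainder theorem to find the components of the element $\alpha\in\hat P$ with $h/q-\alpha\in\Z$. Then $h\in H$ if and only if $h/q\ge\alpha$, or $h/q=\alpha-1$ and $\alpha\in L$. Membership in $L$ is decided by componentwise comparisons with the elements of $A$ and the $\gamma^j$.
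\end{proof}

\section{Hardness of the covering property}

\begin{theorem}\label{thm:main}
Given a CNF formula $\Phi$, one can compute in polynomial time a dimension $n$, a matrix $U\in\Z^{(n+1)\times n}$ and a vector $v\in\Z^{n+1}$ with entries in $[-n,n]$, a point $b\in\Q^n\setminus\Z^n$, and a rational $\kappa>0$, with the following properties. For $S=b+\Z^n$, the set $B=b+\{z:Uz\le v\}$ is a maximal $S$-free simplex with the origin in its interior, and:
\begin{itemize}
\item[(i)] $B$ has the covering property if and only if $\Phi$ is unsatisfiable.
\item[(ii)] The uncovered volume of $B$ is $\kappa\cdot\#\Phi$.
\item[(iii)] If $\Phi$ is satisfiable, there are $p\in\Q^n$ and minimal liftings $\pi_1,\pi_2$ with
\[
\pi_1(p)\le2^{-n/2},\qquad \pi_2(p)\ge1-2^{-n/2}.
\]
\item[(iv)] Given $\Phi$ and $r\in\Q^n$, one can compute $\psi^*(r)$ in polynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
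Let $H$, $F$ and the generators $h_1,\dots,h_N$ be given by Theorem~\ref{thm:semigroup}. We add redundant generators, which make both $F/C$ and the entries of $U$ small. Let $\mu$ be the least integer with $2^\mu>\max\{F,h_1,\dots,h_N\}$. Put $\ell=N+2\mu$, $n=N+\ell$ and
\[
c=(h_1,\dots,h_N,\ 2^\ell+2^0,\ 2^\ell+2^1,\dots,\ 2^\ell+2^{\ell-1},\ 2^\ell)\in\Z^{n+1}.
\]
The new entries exceed $F$, so $c$ generates $H$. Also $F/C\le2^{\mu-\ell}=2^{-n/2}$.

Denote the unit vectors, in order, by $e_1,\dots,e_N,f_0,\dots,f_\ell$. Put $d_i=f_i-f_\ell$ for $0\le i<\ell$ and $d_\ell=f_\ell$, so that $c\cdot d_i=2^i$ for all $i$. For $0\le h<2^\ell$ with binary digits $\varepsilon_i$, put $d(h)=\sum_{i<\ell}\varepsilon_id_i$, so that $c\cdot d(h)=h$. Let $U$ have the columns
\[
d_{i+1}-2d_i\quad(0\le i<\ell),\qquad\quad e_j-d(h_j)\quad(1\le j\le N).
\]
These columns are orthogonal to $c$. Together with $d_0$, they arise from the basis $d_0,\dots,d_\ell,e_1,\dots,e_N$ of $\Z^{n+1}$ by a unitriangular transformation. Since $c\cdot d_0=1$, they form a basis of $\{y\in\Z^{n+1}:c\cdot y=0\}$. Let $v=\one+d(F)$. All entries of $U$ and $v$ have absolute value at most $\max\{3,\ell\}\le n$.

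Define $b$, $S$ and $B$ as in Section~\ref{s:simplex}. Parts (i)--(iii) follow from the corresponding parts of Theorems~\ref{thm:simplex} and~\ref{thm:semigroup}, with $\kappa=2(n+1)/C$. For (iii), note that $h\in D(H)$ implies $F-h\in D(H)$.

For (iv), Lemma~\ref{lem:omega} shows that $\psi^*(r)$ is the least $t$ with $\omega(r,t)\in H$. It lies in $[0,1]$, because $\psi\ge0$ and $\omega(r,1)>\sigma C-C=F$. At this $t$, some coordinate of $x(r,t)$ is an integer. Since $\sigma<2$, there are at most $2(n+1)$ candidates. We test each by Theorem~\ref{thm:semigroup}(iv).
\end{proof}

By~\cite[Theorem~3.1]{BP}, the covering property does not depend on which interior point serves as the origin. It is therefore a property of the lattice-free simplex $\{z:Uz\le v\}$ alone, and $b$ need not be part of the input.

\begin{cor}\label{cor:hard}
Deciding whether a maximal lattice-free simplex has the covering property is strongly coNP-hard. Given also a rational origin in its interior, computing the volume of its lifting region modulo $\Z^n$ is \#P-hard.
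\end{cor}

\begin{remark}\label{rem:sharp}
The gap in Theorem~\ref{thm:main}(iii) is asymptotically the largest possible, because minimal liftings take values in $[0,1]$. Indeed, \eqref{eq:valid} gives $j\pi(p)\ge1-\psi^*(b-jp)$ for all integers $j\ge1$, and $\psi^*$ is bounded. So every lifting $\pi$ is nonnegative, and then $\min\{\pi,1\}$ is also a lifting.

The dimension has to grow unless P${}={}$NP. By Lemma~\ref{lem:region}, the covering property says that for every $r\in[0,1]^n$ there are $z,z'\in\Z^n$ with $a_i\cdot(r+z)+a_j\cdot(b-r+z')\le1$ for all $i,j\in I$. Such sentences can be decided in polynomial time when the data are rational and $n$ is fixed~\cite{K90}.
\end{remark}

\section{Application: The reach of operations that preserve covering}

\paragraph{No complete system of short derivations.}
A \emph{certificate system} is a polynomial-time algorithm that reads a rational $b$, a rational simplex $B$ and a string, called the certificate. We require only that, when $B$ is maximal $(b+\Z^n)$-free with the origin in its interior, acceptance implies the covering property. For example, take any base sets with the covering property and any operations that preserve it. If the base sets can be recognized and the steps checked in polynomial time, then derivations are certificates. Intermediate sets may have any dimension and shape.

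\begin{cor}\label{cor:cert}
If some certificate system has polynomial-size certificates for all rational simplices with the covering property, then NP${}={}$coNP.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}(i), a certificate for the simplex of $\Phi$ proves that $\Phi$ is unsatisfiable.
\end{proof}

Derivations in~\cite{BP} may involve real parameters and infinite sequences, so it is not obvious that they yield short certificates. We show that they do when one starts from intervals. Consider pairs $(S,B)$, where $S$ is a translated lattice and $B$ is a maximal $S$-free polytope with the origin in its interior. By~\cite[Theorems~3.1, 4.1 and~5.7]{BP}, the following operations preserve the covering property whenever their result is such a pair.
\begin{itemize}
\item \emph{Affine maps.} Apply an invertible affine map to both $S$ and $B$.
\item \emph{Coproducts.} For $0<\mu<1$, form $S_1\times S_2$ and $\{(r_1,r_2):\mu\psi_1(r_1)+(1-\mu)\psi_2(r_2)\le1\}$. The result is always such a pair.
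\item \emph{Limits.} Keep $S$ fixed and let the inequality descriptions of the polytopes converge.
\end{itemize}
Let $\mathcal G$ be the smallest family of pairs that contains the one-dimensional pairs and is closed under these operations.

\begin{prop}\label{prop:short}
There is a certificate system with polynomial-size certificates for all $(b+\Z^n,B)\in\mathcal G$ in which $b$ is rational and $B$ is a rational simplex.
\end{prop}

\begin{proof}
Consider the following condition on a pair $(b+\Lambda,B)$. There are a basis $w_1,\dots,w_n$ of $\Lambda$, vectors $u_i\in\R^n$ and numbers $t_i\ge0$ with
\begin{equation}\label{eq:cert}
\sum_it_i=1,\qquad \sum_iu_i\in b+\Lambda,\qquad u_i,\ u_i+w_i\in t_iB\quad(i=1,\dots,n).
\end{equation}
Intervals satisfy it, and each operation preserves it. For an affine map $r\mapsto Tr+g$, use $Tw_i$ and $Tu_i+t_ig$. For a coproduct, pad the vectors of the two factors with zeros, and multiply their $t_i$ by $\mu$ and $1-\mu$, respectively. For a limit, the polytopes eventually lie in one bounded set~\cite[Proposition~5.2]{BP}. Along a subsequence, the $w_i$ and $\sum_iu_i$ are then constant, while the $u_i$ and $t_i$ converge. So all pairs in $\mathcal G$ satisfy~\eqref{eq:cert}.

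Next we show that~\eqref{eq:cert} implies the covering property. Let $\Gamma_i:\R\to\R^n$ interpolate linearly between the values $\Gamma_i(j)=jw_i$ and $\Gamma_i(j+\frac12)=(j+1)w_i+u_i$, for $j\in\Z$. Let $\Gamma(\theta)=\sum_i\Gamma_i(\theta_i)$, and let $W$ have columns $w_i$. For any $r$, the map $\theta\mapsto\theta-W^{-1}(\Gamma(\theta)-r)$ is continuous and bounded. By Brouwer's theorem it has a fixed point, so $r=\Gamma(\theta)$ for some $\theta$. Hence $r$ is congruent modulo $\Lambda$ to a point $r'=\sum_i\lambda_iu_i'$ with $\lambda_i\in[0,1]$ and $u_i'\in\{u_i,u_i+w_i\}$. The point $s=\sum_iu_i'$ lies in $b+\Lambda$, and
\[
\psi(r')+\psi(s-r')\le\sum_i\psi(u_i')\le1 .
\]
So $r$ is covered, by Lemma~\ref{lem:region}.

Finally, let $\Lambda=\Z^n$ and let $b$ and $B$ be rational. The vectors $w_i\in(B-B)\cap\Z^n$ and $\sum_iu_i\in B\cap(b+\Z^n)$ have polynomial size. Once they are fixed, \eqref{eq:cert} is a rational linear system in the $u_i$ and $t_i$, so it has a solution of polynomial size. These data form the certificate.
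\end{proof}

Thus the operations of~\cite{BP}, applied to intervals, have short certificates. By Corollary~\ref{cor:cert}, no enlargement that keeps this feature reaches all simplices with the covering property, unless NP${}={}$coNP.

\paragraph{Numbers of facets.}
Maximal lattice-free sets in $\R^n$ exist with any number of facets from $2$ to $2^n$~\cite[Lemma~8]{ABP}. Question~6.1 of~\cite{BP} asks which of these numbers are compatible with the covering property. Here the known operations suffice.

\begin{prop}\label{prop:facets}
For all $n\ge1$ and $2\le k\le2^n$, some maximal lattice-free set in $\R^n$ with exactly $k$ facets has the covering property.
\end{prop}

\begin{proof}
We find a pair in $\mathcal G$ of dimension $\lceil\log_2k\rceil$ with $k$ facets. This is enough, because passing from $(S,B)$ to $(S\times\Z,B\times\R)$ replaces each spindle by a cylinder over it.

For $k=2$, take an interval. For $k\ge3$, induction gives $(S,B)\in\mathcal G$ of dimension $\lceil\log_2k\rceil-1$ with $k'=\lceil k/2\rceil$ facets. Write $\lambda_i(r)=1-a_i\cdot r$ for their slacks. Let $S'=S\times(1+2\Z)$, and for $g\in B$ define
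\[
B_g=\{(r,y):\ \lambda_i(r)\ge\lambda_i(g)(\varepsilon y-1)\ \text{ for }i=1,\dots,k'\text{ and }\varepsilon=\pm1\}.
\]
The origin is interior to $B_g$. Some convex combination of the $\lambda_i$ is identically $1$, so $|y|\le2$ on $B_g$. Also $\lambda_i(r)\ge-\lambda_i(g)$ for all $i$, so $B_g$ is bounded. It is $S'$-free, because for $(s,y)\in S'$ some $i$ has $\lambda_i(s)\le0\le\lambda_i(g)(|y|-1)$.

If $g$ is interior to $B$, then $B_g$ is the coproduct of $B-g$ and $[-1,1]$ with $\mu=\frac12$, translated by $(g,0)$. So $(S',B_g)\in\mathcal G$. If $g$ is in the relative interior of the first facet, then the two inequalities for $i=1$ coincide.

Let $s_i\in S$ lie in the relative interior of the $i$-th facet of $B$. For both positions of $g$, the point $(s_i,\varepsilon)$ satisfies inequality $(i,\varepsilon)$ with equality and every different inequality strictly. So $B_g$ is maximal $S'$-free, with $2k'$ facets in the first case and $2k'-1$ in the second. The second case is a limit of the first, so it also lies in $\mathcal G$. One of the two numbers is $k$.
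\end{proof}

Our lower bound does not determine the exact complexity of recognition.

\begin{question}
Does every rational maximal lattice-free simplex \emph{without} the covering property have a polynomial-size certificate of that fact?
\end{question}

\end{document}
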